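\documentclass[12pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\0}{{\mathbf0}}
\newcommand{\1}{{\mathbf1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Equilibrium Deficit of Bimatrix Games\\
with a Fixed Number of Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Upper Bound Theorem for polytopes limits the number of Nash
equilibria of a nondegenerate $d\times n$ game.
For fixed $d$, Ickstadt, Theobald, and von Stengel constructed games
that miss this limit by a fraction of only $O(1/n)$.
We prove that this order is best possible for every fixed $d\ge4$, odd
or even: all nondegenerate $d\times n$ games miss the limit by a
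fraction of $\Omega(1/n)$.
We also improve the construction when $d=2\ell+1\ge5$ is odd and $n$ is
even, and lower the coefficient of $1/n$ from $\binom{\ell+1}2$ to
$\binom\ell2$.
This requires different polytopes, because we show that for these $d$
the coefficient $\binom{\ell+1}2$ is optimal among all nondegenerate
games in which the $d$-dimensional best-response polytope is a dual
cyclic polytope with $d+n$ facets.
For five rows and $n\ge5$, the maximal number of Nash equilibria lies
between $n^2+2n-19$ and $n^2+\frac52n+1$.
\end{abstract}

\tableofcontents

\section{Introduction}

How many Nash equilibria can a two-player game of a given size have?
The question is asked for nondegenerate games, which include all generic
games and have finitely many equilibria.
For square games, the known lower and upper bounds differ by an
exponential factor \citep{vS1999}.

Much more can be said if the number $d$ of rows is fixed and the number
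$n$ of columns grows.
Let $M(d,n)$ be the maximal number of equilibria of a nondegenerate
$d\times n$ game.
This count includes one artificial equilibrium, so the maximal number of
Nash equilibria is $M(d,n)-1$.
Different equilibria use different vertices of a simple $d$-polytope
with at most $d+n$ facets.
Hence $M(d,n)$ is at most the largest possible number $g(d,n)$ of
vertices of such a polytope.
We call
\[
\delta(d,n)=1-\frac{M(d,n)}{g(d,n)}
\]
the \emph{equilibrium deficit}, and write $\ell=\lfloor d/2\rfloor$
throughout.

\citet[Theorems 7 and 8, and the subsequent remark]{ITvS26} showed that
the deficit tends to zero. For fixed $d\ge4$, their games give
\begin{equation}
\label{known}
\delta(d,n)\le
\begin{cases}
\binom{\ell}{2}/n+O(1/n^2)&\hbox{if $d+n$ is even,}\\[.5ex]
\binom{\ell+1}{2}/n+O(1/n^2)&\hbox{if $d+n$ is odd.}
\end{cases}
\end{equation}
These estimates concern particular games, and do not say whether other
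games come much closer to $g(d,n)$.
For three rows that does happen: the same authors proved
$\delta(3,n)=0$ for all $n\ge5$.
We show that from four rows on the deficit has order exactly $1/n$, and
we improve (\ref{known}) for odd $d$ and even~$n$.

\subsection{Results and methods}

Section~\ref{s-odd} treats games with an odd number $d=2\ell+1\ge5$ of
rows. Theorem~\ref{t-odd} gives
\[
\delta(d,n)\le\tbinom\ell2/n+O(1/n^2)
\]
for both parities of $n$.
For even $n$, this adds $2n^{\ell-1}/(\ell-1)!+O(n^{\ell-2})$ equilibria
to the previous count.
For example, we obtain a $5\times12$ game with 150 equilibria instead
of~146.
The construction cuts off a face of codimension three of the
best-response polytope with three new inequalities, so that each
equilibrium on that face is replaced by seven.
Theorem~\ref{t-cyclic} shows that no gain of this order is possible if
the best-response polytope of the row player remains dual cyclic,
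however the other polytope is chosen and labeled.

Section~\ref{s-upper} contains the upper bound, which holds for all
nondegenerate games.
By Theorem~\ref{t-upper}, for all $d\ge4$ and $n\ge1$,
\[
M(d,n)\le g(d,n)-\frac{2n}{d-\ell+2}\cdot
\frac{\binom{d+n}{\ell-2}}{\binom d{\ell-2}}\,.
\]
Together with (\ref{known}), this shows that $\delta(d,n)=\Theta(1/n)$
for every fixed $d\ge4$.

The difficulty is that polytopes with nearly $g(d,n)$ vertices have not
been classified.
We use a dimension count in place of a classification.
If a simple $D$-polytope has $D+m$ facets, then parallel shifts of the
facets give $m$ degrees of freedom modulo translations.
It follows that the combinatorial type can break down in at least $m$
ways.
Each of them exhibits either a simplex with at least three vertices,
which cannot all be equilibrium vertices, or two disjoint facets.
We apply this to all faces of codimension $\ell-2$ of the best-response
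polytope. There, disjoint facets force the polytope to have fewer than
$g(d,n)$ vertices, so both alternatives lose equilibria.

Our upper and lower bounds on the coefficient of $1/n$ do not match for
$d\ge5$; see Subsection~\ref{s-discuss}.

\subsection{Related work}

The conjecture of \citet{QS1997} that $M(n,n)=2^n$ holds for $n\le4$
\citep{Keiding1997,MP1999} and for $n=5$ \citep{ITvS25}.
It fails for $n\ge6$ by a construction of \citet{vS1999} with dual
cyclic polytopes, whose extension to non-square games gives
(\ref{known}).

Triangles as obstructions to equilibria go back to \citet{Keiding1997}.
\citet[Theorems 5 and 6]{ITvS26} use disjoint triangles and tetrahedra
to show that their labeling of dual cyclic polytopes is optimal for
$d\in\{4,6\}$ and even~$n$.
Our Theorem~\ref{t-cyclic} adapts that method to odd~$d$.
The truncation in Lemma~\ref{l-three} is the one they apply to a vertex
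of a three-dimensional prism, in a unit-vector game.
We extend it to faces of codimension three in general games.

The cone of parallel shifts is the type cone of \citet{McMullen1973}.
Its boundary corresponds to the flips of simple polytopes
\citep{McMullen1993}.
Lemma~\ref{l-flips} is a version of the known fact that a regular
triangulation has at least as many flips as the dimension of the
secondary polytope \citep{GKZ1994,DRS2010}.
Our contribution is its use, summed over faces, to bound equilibrium
numbers.

\section{Background}

\subsection{Games and labeled polytopes}

Let $[k]=\{1,\ldots,k\}$ and $N=d+n$.
A $d\times n$ game $(A,B)$ has the best-response polytopes
\[
P=\{x\in\reals^d\mid x\ge\0,\ B\T x\le\1\},\qquad
Q=\{y\in\reals^n\mid Ay\le\1,\ y\ge\0\}.
\]
We assume that both are bounded, which can be arranged by adding a
constant to the payoffs.
In each polytope, the inequalities are labeled $1,\ldots,N$ in the order
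shown. Labels greater than $d$ are \emph{column labels}.
The labels of a point are those of its tight inequalities.
An \emph{equilibrium} is a pair $(x,y)\in P\times Q$ such that every
label in $[N]$ is a label of $x$ or of~$y$.
Apart from the artificial equilibrium $(\0,\0)$, these pairs are the
Nash equilibria, up to scaling.

The game is \emph{nondegenerate} if every point of $P$ has at most $d$
labels and every point of $Q$ has at most $n$ labels.
Both polytopes are then simple.
For $T\subseteq[N]$, let $P_T$ be the set of points of $P$ that have all
labels in~$T$. It is empty or a simple polytope of dimension $d-|T|$.
In an equilibrium $(x,y)$, both $x$ and $y$ are vertices, and each
determines the other. We call $x$ an \emph{equilibrium vertex}.
See \citet[Section~3]{ITvS25} for these facts.

We identify a vertex of a simple polytope with its set of labels.
In this sense, a set of labels may contain a vertex.
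Our only obstruction is the following form of the simplex bound
\citep[Corollary~1]{ITvS25}.

\begin{lemma}
\label{l-simplex}
In a nondegenerate $d\times n$ game, a set of $d+1$ labels contains at
most two equilibrium vertices of~$P$.
\end{lemma}

\begin{proof}
The corresponding vertices of $Q$ all have the remaining $n-1$ labels.
They are therefore endpoints of the same edge of~$Q$.
\end{proof}

Let $a_1,\ldots,a_N$ be the columns of the matrix $[I~A]$, where $I$ is
the $d\times d$ identity matrix.
The map $y\mapsto z=(\1-Ay,y)$ identifies $Q$ with the set of solutions
of
\begin{equation}
\label{Qz}
\sum_{i\in[N]}z_ia_i=\1,\qquad z\ge\0,
\end{equation}
where $y$ has label $i$ if and only if $z_i=0$.
So nondegeneracy requires that every solution has at least $d$ positive
components.
A vertex $F$ of $P$ is an equilibrium vertex if and only if $\1$ is a
nonnegative combination of the columns $a_i$ with $i\in F$.

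\subsection{Cyclic polytopes and their games}

By the Upper Bound Theorem \citep{McMullen1970}, $P$ has at most
$g(d,n)$ vertices, where
\begin{equation}
\label{g}
g(2\ell,n)=\binom{n+\ell}{\ell}+\binom{n+\ell-1}{\ell-1},\qquad
g(2\ell+1,n)=2\binom{n+\ell}{\ell}.
\end{equation}
Equality holds for the dual cyclic $d$-polytope with $N$ facets, in
which any $\ell$ facets intersect.
Written as bitstrings of length $N$, its vertices are the strings with
$d$ ones in which every run of ones between two zeros has even length
\citep{Gale1963}.

A bitstring with $2\ell$ ones and $2k$ zeros is
\emph{$(\ell,k)$-swappable} if it is a concatenation of blocks 00, 11,
and 0110. The number of these strings is
\begin{equation}
\label{sigma}
\sigma(\ell,k)=\sum_{i=0}^{\ell}\binom\ell i\binom{k+\ell-i}{\ell}
=\frac{(2k)^\ell+\ell\,(2k)^{\ell-1}}{\ell!}+O(k^{\ell-2}),
\end{equation}
where $\ell$ is fixed in the expansion. Let
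\[
E(\ell,k)=\sigma(\ell,k)+\sigma(\ell-1,k-1).
\]
We take (\ref{sigma}) and the next statement from
\citet[Theorems 3 and 8 and their proofs]{ITvS26}.

\begin{theorem}[\citealp{ITvS26}]
\label{t-swap}
For $\ell,k\ge1$ there is a nondegenerate $2\ell\times2k$ game with
$E(\ell,k)$ equilibria in which, for a suitable order of the labels,
every $(\ell,k)$-swappable string is an equilibrium vertex of~$P$.
\end{theorem}

\section{Games with an odd number of rows}
\label{s-odd}

\subsection{Adding three columns}

The following operation changes the parity of the number of columns and
destroys no equilibrium without replacing it.

\begin{lemma}
\label{l-three}
Consider a nondegenerate $d\times n$ game with $e$ equilibria, where
$d\ge3$, and a set $X$ of three labels that includes a column label.
Suppose that at least $m$ equilibrium vertices of $P$ have all labels
in~$X$.
Then there is a nondegenerate $d\times(n+3)$ game with at least $e+6m$
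equilibria.
\end{lemma}

\begin{proof}
Let $s_i(x)$ be the slack of the inequality of $P$ with label~$i$, and
let $s=\sum_{i\in X}s_i$.
Choose $\varepsilon>0$ smaller than every positive value that $s$ takes
at a vertex of~$P$.
For each $i\in X$ we introduce a new label $i'$.
Let $P'$ be obtained from $P$ by adding the three inequalities
\begin{equation}
\label{cut}
s_{i'}(x):=2s(x)-s_i(x)-\varepsilon\ge0\qquad(i\in X).
\end{equation}
On $P$ we have $s_{i'}\ge s-\varepsilon$.
The column label in $X$ gives $s(\0)>0$, and hence $s_{i'}(\0)>0$.
After division by $s_{i'}(\0)$, each inequality in (\ref{cut}) therefore
has the form $b\T x\le1$, and we append $b$ as a column to~$B$.
The corresponding new column of $A$ is $a_{i'}=a_i$.

We first check that the new game is nondegenerate.
Given a solution of the enlarged system (\ref{Qz}), adding $z_{i'}$ to
$z_i$ for $i\in X$ yields a solution of the old system.
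This does not increase the number of positive components.
So the new solutions form a bounded set, and each has at least $d$
positive components.

A point of $P'$ without a new label has at most $d$ labels.
Let $x\in P'$ have a new label, so that $s(x)\le\varepsilon$, and let
$L$ be its set of old labels.
Some vertex $v$ of $P_L$ has $s(v)\le s(x)$, and thus $s(v)=0$.
Then $v$ has all labels in $L\cup X$, which shows
$|L\setminus X|\le d-3$.
Moreover, $x$ cannot have both labels $i$ and~$i'$.
Otherwise $2s(x)=\varepsilon$, so $0\le s_{j'}(x)=-s_j(x)$ for all
$j\in X$, which gives the contradiction $s(x)=0$.
Hence $x$ has at most $(d-3)+3$ labels.

Now let $v$ be an equilibrium vertex of $P$ with label set~$F$.
If $X\not\subseteq F$, then $s(v)>\varepsilon$, so $v$ has the same
labels in $P'$ and remains an equilibrium vertex.
Suppose that $X\subseteq F$.
The slacks $s_i$ for $i\in F$ are affine coordinates on~$\reals^d$.
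For each of the seven nonempty subsets $J$ of $X$, define the point
$v_J$ by
\[
s_i(v_J)=\frac{\varepsilon}{2|J|-1}\quad(i\in J),\qquad
s_i(v_J)=0\quad(i\in F\setminus J).
\]
Then $s_{i'}(v_J)=0$ for $i\in J$, and $s_{i'}(v_J)>0$ for
$i\in X\setminus J$.
If $\varepsilon$ is small enough, all old slacks outside $F$ are
positive at $v_J$, because they are positive at~$v$.
So $v_J$ is a vertex of $P'$ whose labels are those of $F$, with $i$
replaced by $i'$ for $i\in J$.
Since $a_{i'}=a_i$, it is an equilibrium vertex.
All label sets obtained in this way are different, which proves the
claim.
\end{proof}

\subsection{More equilibria for an even number of columns}

We apply Lemma~\ref{l-three} to a face with order $n^{\ell-1}$
equilibrium vertices.

\begin{theorem}
\label{t-odd}
For all $\ell,k\ge1$,
\begin{equation}
\label{newcount}
M(2\ell+1,\,2k+4)\ge 2E(\ell,k)+6\,\sigma(\ell-1,k).
\end{equation}
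For fixed $d=2\ell+1\ge5$, and $n$ of either parity,
\[
\delta(d,n)\le\tbinom\ell2/n+O(1/n^2).
\]
\end{theorem}

\begin{proof}
Start with the game $(A,B)$ of Theorem~\ref{t-swap}.
The block 11 followed by any $(\ell-1,k)$-swappable string is an
equilibrium vertex.
So there are two labels that are shared by at least $\sigma(\ell-1,k)$
equilibrium vertices.

As in \citet{vS1999}, we double the number of equilibria by passing to
the payoff matrices
\[
\begin{pmatrix}A&\0\\ \0\T&1\end{pmatrix},\qquad
\begin{pmatrix}B&\0\\ \0\T&1\end{pmatrix}.
\]
This $(2\ell+1)\times(2k+1)$ game is nondegenerate, with polytopes
$P\times[0,1]$ and $Q\times[0,1]$.
Each equilibrium $(x,y)$ of $(A,B)$ gives the equilibria
$((x,0),(y,0))$ and $((x,1),(y,1))$, so there are $2E(\ell,k)$ of them.
Let $X$ consist of the two shared labels and the label of the new
column. Every vertex $(x,1)$ has the latter label.
Lemma~\ref{l-three} with $m=\sigma(\ell-1,k)$ now gives
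(\ref{newcount}).

Let $\ell\ge2$. By (\ref{sigma}),
\[
E(\ell,k)=\frac{(2k)^\ell+2\ell\,(2k)^{\ell-1}}{\ell!}+O(k^{\ell-2}),
\qquad
\sigma(\ell-1,k)=\frac{\ell\,(2k)^{\ell-1}}{\ell!}+O(k^{\ell-2}).
\]
For even $n$, substitute $2k=n-4$ into (\ref{newcount}).
For odd $n$, substitute $2k=n-1$ into the count $2E(\ell,k)$ of the
doubled game. Both cases give
\begin{equation}
\label{oddasym}
M(2\ell+1,n)\ge\frac2{\ell!}\bigl(n^\ell+\ell\,n^{\ell-1}\bigr)
-O(n^{\ell-2}).
\end{equation}
On the other hand, (\ref{g}) gives
\begin{equation}
\label{gasym}
g(2\ell+1,n)=\frac2{\ell!}
\Bigl(n^\ell+\tbinom{\ell+1}2n^{\ell-1}\Bigr)+O(n^{\ell-2}).
\end{equation}
The bound on the deficit follows from
$\binom{\ell+1}2-\ell=\binom\ell2$.
\end{proof}

\subsection{Cyclic polytopes give fewer equilibria}

The next theorem shows that the second term in (\ref{oddasym}) is lost
if $P$ is dual cyclic. It assumes nothing about $Q$ beyond
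nondegeneracy.

\begin{theorem}
\label{t-cyclic}
Fix $d=2\ell+1\ge5$.
Among the nondegenerate $d\times n$ games in which $P$ is
combinatorially a dual cyclic polytope with $d+n$ facets, the maximal
number of equilibria is
\[
\frac{2\,n^\ell}{\ell!}+O(n^{\ell-2})
=g(d,n)\Bigl(1-\tbinom{\ell+1}2/n+O(1/n^2)\Bigr).
\]
For $d=5$ and even $n\ge6$, it is exactly $n^2+2$.
\end{theorem}

\begin{proof}
The two expressions agree by (\ref{gasym}).
They are attained by the games of \citet[Theorems 7 and 8]{ITvS26},
which for $d=5$ and $n=2k$ have $\sigma(2,k)+\sigma(2,k-1)=n^2+2$
equilibria. It remains to prove the upper bounds.

Rename the labels according to their positions in the bitstrings.
Call a set $\{j,j+1\}$ a \emph{pair}, and let $\mathcal G$ be the family
of all unions of $\ell$ disjoint pairs in $\{2,\ldots,N-1\}$. Then
\[
|\mathcal G|=\binom{N-2-\ell}{\ell}=\binom{n+\ell-1}{\ell}.
\]
Every vertex $F$ is contained in $G\cup\{1,N\}$ for some
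$G\in\mathcal G$.
To see this, note that exactly one of the initial and the final run of
ones in $F$ has odd length. By symmetry, let it be the initial run.
If $N\notin F$, take $G=F\setminus\{1\}$.
Otherwise, let $j$ be the position of the last zero, and take
$G=(F\setminus\{1,N\})\cup\{j\}$.
Hence the number of equilibria is at most
$\sum_{G\in\mathcal G}e(G)$, where $e(G)$ counts the equilibrium
vertices contained in $G\cup\{1,N\}$.
By Lemma~\ref{l-simplex}, $e(G)\le2$.

We now find disjoint triples in $\mathcal G$ that contribute at most 4,
rather than~6, to this sum.
Within $\{3,\ldots,N-2\}$, choose an interval $K=\{i,\ldots,i+4\}$ with
odd~$i$, and $\ell-2$ pairs with union~$H$, such that any two of these
$\ell-1$ intervals have at least two positions between them.
The triple consists of the sets
\[
G_j=(H\cup K)\setminus\{j\}\qquad(j\in\{i,\,i+2,\,i+4\}).
\]
Each of these sets determines $i$ and~$H$.
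Namely, if it has a run of length four, then that run starts at $i$ or
$i+1$, and the parity tells which.
Otherwise it has exactly one gap of length one between two runs, at
position $i+2$.
So different triples are disjoint.

Deleting an element of $G_j$ from $G_j\cup\{1,N\}$ leaves an odd run
between two zeros.
The only vertices in this set are therefore $G_j\cup\{1\}$ and
$G_j\cup\{N\}$.
The three vertices $G_j\cup\{1\}$ lie in the set $H\cup K\cup\{1\}$ of
size $d+1$, so at most two of them are equilibrium vertices.
The same holds with $N$ in place of~1.
Thus the triple contributes at most~4.

If $t$ is the number of triples, the game has at most
$2|\mathcal G|-2t$ equilibria.
There are $n/2+O(1)$ choices for $i$ and $n+O(1)$ choices for each of
the $\ell-2$ unordered pairs, and the separation condition excludes
$O(n^{\ell-2})$ combinations. So
\[
2t=\frac{n^{\ell-1}}{(\ell-2)!}+O(n^{\ell-2}),\qquad
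2|\mathcal G|=\frac{2\,n^\ell}{\ell!}+\frac{n^{\ell-1}}{(\ell-2)!}
+O(n^{\ell-2}),
\]
which gives the asymptotic bound.
For $d=5$ and even $n$, the choices are $i=3,5,\ldots,n-1$, and
$2|\mathcal G|-2t=n(n+1)-(n-2)=n^2+2$.
\end{proof}

\section{An upper bound for games with at least four rows}
\label{s-upper}

A game can fall short of $g(d,n)$ equilibria because $P$ has too few
vertices, or because some vertices are not equilibrium vertices.
In this section we bound the sum of the two losses from below.

\subsection{Simplices and disjoint facets}

Consider a simple $D$-polytope whose facets have distinct labels.
Call a set of $D+1$ labels \emph{crowded} if it contains at least three
vertices.
Any two of these vertices share $D-1$ labels and are therefore adjacent.
The following lemma is a version of the flip count mentioned in the
introduction, and we prove it in the form that we need.

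\begin{lemma}
\label{l-flips}
Let $R$ be a simple $D$-polytope with $D+m$ facets, where $D\ge2$.
Then the number of crowded sets plus the number of pairs of disjoint
facets is at least~$m$.
\end{lemma}

\begin{proof}
Write $R=R(q^0)$, where
\[
R(q)=\{x\in\reals^D\mid c_i\T x\le q_i\hbox{ for }i\in[D+m]\}.
\]
Since $R$ is simple, a small perturbation of the normal vectors $c_i$
preserves its vertex-facet incidences.
So we may assume that any $D$ of them are linearly independent.
For a set $F$ of $D$ labels, let $x_F(q)$ be the point where the
inequalities in $F$ are tight.

Let $\mathcal Z$ be the family of sets of $D+1$ labels that contain a
vertex of~$R$.
For $Z\in\mathcal Z$ there is a linear relation
$\sum_{i\in Z}\alpha_ic_i=\0$ with all $\alpha_i\ne0$, unique up to
scaling. It defines the linear function
\begin{equation}
\label{lambda}
\lambda_Z(q):=\sum_{i\in Z}\alpha_iq_i
=\sum_{i\in Z}\alpha_i\,(q_i-c_i\T x)\qquad\hbox{for all }x\in\reals^D.
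\end{equation}
In particular,
\begin{equation}
\label{slack}
q_u-c_u\T x_{Z\setminus\{u\}}(q)=\lambda_Z(q)/\alpha_u
\qquad(u\in Z).
\end{equation}
If $Z\setminus\{u\}$ is a vertex of $R$, this slack is positive for
$q=q^0$.
So $\lambda_Z(q^0)\ne0$, and we choose the sign of the relation such
that $\lambda_Z(q^0)>0$. Then $q^0$ is an interior point of the cone
\[
C=\{q\in\reals^{D+m}\mid\lambda_Z(q)\ge0
\hbox{ for all }Z\in\mathcal Z\}.
\]

\smallskip\noindent
\emph{Step 1: For $q$ in the interior of $C$, the vertices of $R(q)$
have the same label sets as those of~$R$.}
Let $F$ be a vertex of~$R$.
By (\ref{slack}), $x_F(q)$ satisfies all inequalities outside $F$
strictly.
It is thus a vertex of $R(q)$ with exactly $D$ neighbors.
These are the points $x_{F'}(q)$ for the $D$ neighbors $F'$ of $F$
in~$R$.
The polyhedron $R(q)$ is bounded, because it has the same normal vectors
as~$R$. Its graph is connected, so it has no further vertices.

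\smallskip\noindent
\emph{Step 2: $C$ has at least $m$ facets.}
Suppose that both $q$ and $-q$ belong to~$C$, and let $F$ be a vertex
of~$R$.
All $\lambda_Z(q)$ are zero, so by (\ref{slack}) we have
$q_i=c_i\T x_F(q)$ for all~$i$.
Hence the largest linear subspace of $C$ has dimension at most~$D$.
This subspace is the intersection of the facet hyperplanes of~$C$, so
there are at least $m$ of them.
Each facet is defined by $\lambda_Z(q)=0$ for some $Z\in\mathcal Z$.
We call such a set $Z$ \emph{critical}.

\smallskip\noindent
\emph{Step 3: If $Z$ is critical and $U=\{u\in Z\mid\alpha_u>0\}$, then
$Z\setminus\{u\}$ is a vertex of $R$ for every $u\in U$.}
Let $q^*$ be in the relative interior of the facet of $C$ defined
by~$Z$.
The functions $\lambda_{Z'}$ for different $Z'\in\mathcal Z$ involve
different sets of variables and are not proportional.
So $\lambda_{Z'}(q^*)>0$ for $Z'\ne Z$.
Let $F\subset Z$ be a vertex of $R$, and let $x^*=x_F(q^*)$.
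By (\ref{slack}), the inequalities in $Z$ are tight at $x^*$ and all
others hold strictly.
In particular, $x_{Z\setminus\{u\}}(q^*)=x^*$ for every $u\in Z$.
Take $q$ in the interior of $C$ close to~$q^*$.
By continuity, $x_{Z\setminus\{u\}}(q)$ satisfies the inequalities
outside $Z$ strictly.
If $u\in U$, it also satisfies inequality $u$ strictly, by
(\ref{slack}).
The claim follows from Step~1.

\smallskip\noindent
\emph{Step 4: Counting the critical sets.}
Let $Z$ and $U$ be as in Step~3.
The facets of $R$ with labels in $U$ have no common point, because such
a point would give $\lambda_Z(q^0)\le0$ in (\ref{lambda}).
Hence $|U|\ge2$.
If $|U|\ge3$, then $Z$ is crowded by Step~3.
Otherwise $U=\{u,v\}$ is a pair of disjoint facets, and it remains to
show that this pair determines~$Z$.
Let $W=Z\setminus U$ and $\tau=\min\{1/\alpha_u,1/\alpha_v\}$. Then
\[
c_u+c_v=(1-\tau\alpha_u)\,c_u+(1-\tau\alpha_v)\,c_v
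+\tau\sum_{w\in W}|\alpha_w|\,c_w\,.
\]
All coefficients are nonnegative, and the set $L$ of labels with
positive coefficients is $W$, $W\cup\{u\}$, or $W\cup\{v\}$.
By Step~3, $L$ is contained in a vertex of~$R$.
So the face of $R$ on which $(c_u+c_v)\T x$ is maximal lies on exactly
the facets in~$L$.
This face depends only on $U$, and hence so does $Z=L\cup U$.
\end{proof}

\subsection{Empty intersections of facets}

We return to a nondegenerate $d\times n$ game with $d\ge4$.
Let $V$ be the number of vertices of~$P$, and let $\mu$ be the number of
sets $S\subseteq[N]$ with $|S|=\ell$ and $P_S=\emptyset$.
We need a quantitative form of the Upper Bound Theorem, which follows
from its proof.

\begin{lemma}
\label{l-missing}
We have $\mu/\binom N\ell\le 1-V/g(d,n)$.
\end{lemma}

\begin{proof}
Let $(h_0,\ldots,h_d)$ be the $h$-vector of the simplicial polytope dual
to~$P$.
We use the following properties; see \citet{McMullen1970} or
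\citet[Sections 8.3 and 8.4]{Ziegler1995}:
\begin{gather*}
h_i=h_{d-i}\ge0,\qquad V=\sum_{i=0}^dh_i,\qquad
\binom N\ell-\mu=\sum_{i=0}^{\ell}\binom{d-i}{d-\ell}h_i,\\
(i+1)\,h_{i+1}\le(n+i)\,h_i\qquad(0\le i<d).
\end{gather*}
The last inequality uses that $P$ has at most $d+n$ facets.
The dual cyclic polytope with $N$ facets has $\mu=0$, and its $h$-vector
has the entries $\bar h_i=\binom{n+i-1}{i}$ for $i\le\ell$.
These satisfy $(i+1)\bar h_{i+1}=(n+i)\bar h_i$, so the ratios
$r_i=h_i/\bar h_i$ are nonincreasing for $0\le i\le\ell$.

Let $w_i=2$ for $0\le i\le\ell$, except that $w_\ell=1$ if $d$ is even.
Then
\[
p_i=\frac{w_i\,\bar h_i}{g(d,n)}\qquad\hbox{and}\qquad
p_i'=\frac{\binom{d-i}{d-\ell}\,\bar h_i}{\binom N\ell}
\qquad(0\le i\le\ell)
\]
define probability vectors, with
\[
\sum_ip_ir_i=\frac V{g(d,n)},\qquad
\sum_ip_i'r_i=1-\frac\mu{\binom N\ell}\,.
\]
The ratio $p_i'/p_i$ is proportional to $\binom{d-i}{d-\ell}/w_i$.
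It is nonincreasing in~$i$, where the last step uses
$(d-\ell+1)/2\ge1$.
So there is an index $j$ with $p_i'\ge p_i$ for $i\le j$ and
$p_i'\le p_i$ for $i>j$. Consequently,
\[
\sum_i(p_i'-p_i)\,r_i=\sum_i(p_i'-p_i)(r_i-r_j)\ge0,
\]
which is the claim.
\end{proof}

\subsection{The deficit has order \texorpdfstring{$1/n$}{1/n}}

We now apply Lemma~\ref{l-flips} to the faces of $P$ with $\ell-2$
labels. In such a face, two disjoint facets give one of the sets counted
by~$\mu$.

\begin{theorem}
\label{t-upper}
For all $d\ge4$ and $n\ge1$, with $\ell=\lfloor d/2\rfloor$,
\[
M(d,n)\le g(d,n)-\frac{2n}{d-\ell+2}\cdot
\frac{\binom{d+n}{\ell-2}}{\binom d{\ell-2}}\,.
\]
\end{theorem}

\begin{proof}
Consider a nondegenerate $d\times n$ game, with $V$ and $\mu$ as above.
Let $\beta$ be the number of vertices of $P$ that are not equilibrium
vertices, so that the game has $V-\beta$ equilibria.
Write $g=g(d,n)$ and $D=d-\ell+2$.

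Let $T$ be any set of $\ell-2$ labels. There are $D+n$ labels
outside~$T$.
Let $\beta_T$ be the number of non-equilibrium vertices in $P_T$, and
let $\mu_T$ be the number of sets $S\supseteq T$ with $|S|=\ell$ and
$P_S=\emptyset$. We claim that
\begin{equation}
\label{local}
n\le\lfloor D/2\rfloor\,\beta_T+\mu_T\,.
\end{equation}
If $P_T$ is empty, then $\mu_T=\binom{D+n}2\ge n$.
Otherwise $P_T$ is a simple $D$-polytope.
Suppose that $r$ of the labels outside $T$ are not labels of any point
of~$P_T$.
By nondegeneracy, the other $D+n-r$ labels correspond one-to-one to the
facets of~$P_T$.
Let $P_T$ have $c$ crowded sets and $p$ pairs of disjoint facets.
Lemma~\ref{l-flips} gives
\[
n\le c+p+r\,.
\]
Each pair of disjoint facets extends $T$ to a set counted by~$\mu_T$.
So does each of the $r$ unused labels, together with the label of one
fixed facet.
These sets are all different, so $p+r\le\mu_T$.

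If $Z$ is crowded, then $T\cup Z$ has $d+1$ labels.
By Lemma~\ref{l-simplex}, one of the vertices of $P_T$ contained in $Z$
is not an equilibrium vertex.
On the other hand, a vertex $F$ of $P_T$ lies in at most
$\lfloor D/2\rfloor$ crowded sets.
Indeed, each of these sets contains at least two of the $D$ neighbors of
$F$, and it is determined by $F$ and any one of these neighbors.
So $c\le\lfloor D/2\rfloor\beta_T$, which proves (\ref{local}).

Summing (\ref{local}) over all $T$ gives
\begin{equation}
\label{global}
n\binom N{\ell-2}\le
\lfloor D/2\rfloor\binom d{\ell-2}\beta+\binom\ell2\mu\,.
\end{equation}
To estimate the last term, we count incidences in the dual cyclic
polytope.
There, each set of $\ell$ labels defines a face of dimension $d-\ell$,
which has at least $d-\ell+1=D-1$ vertices.
Hence $(D-1)\binom N\ell\le g\binom d\ell$.
With Lemma~\ref{l-missing} and the identity
$\binom\ell2\binom d\ell=\binom D2\binom d{\ell-2}$, this shows
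\[
\binom\ell2\mu\le\binom\ell2\binom N\ell\frac{g-V}g
\le\binom\ell2\binom d\ell\frac{g-V}{D-1}
=\frac D2\binom d{\ell-2}(g-V).
\]
Substituting into (\ref{global}), we obtain
\[
n\binom N{\ell-2}\le\frac D2\binom d{\ell-2}\bigl(g-(V-\beta)\bigr),
\]
which is the stated bound on $V-\beta$.
\end{proof}

\begin{corollary}
\label{c-order}
For every fixed $d\ge4$, we have $\delta(d,n)=\Theta(1/n)$.
Equivalently,
\[
M(d,n)=g(d,n)-\Theta\bigl(n^{\lfloor d/2\rfloor-1}\bigr).
\]
\end{corollary}

\begin{proof}
By (\ref{g}), $g(d,n)$ has order $n^\ell$.
The term subtracted in Theorem~\ref{t-upper} has order $n^{\ell-1}$, so
$\delta(d,n)=\Omega(1/n)$. The converse bound is (\ref{known}).
\end{proof}

\subsection{\texorpdfstring{$5\times n$}{5 x n} games}

For five rows, the Upper Bound Theorem gives $g(5,n)=n^2+3n+2$, and the
games of \citet{ITvS26} for even $n$ have $n^2+2$ equilibria.
So the coefficient of $n$ was known to lie between 0 and 3 for even~$n$,
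and between 2 and 3 for odd~$n$.
We narrow this range to the interval from 2 to $5/2$.

\begin{corollary}
\label{c-five}
For all $n\ge5$,
\[
n^2+2n-18\le M(5,n)\le n^2+\tfrac52\,n+2\,.
\]
For even $n\ge12$, no nondegenerate $5\times n$ game in which $P$ is a
dual cyclic polytope with $n+5$ facets has $M(5,n)$ equilibria.
\end{corollary}

\begin{proof}
We have $E(2,k)=2k^2+4k$ and $\sigma(1,k)=2k+1$.
For $n=2k+4$, the bound (\ref{newcount}) is $4k^2+20k+6=n^2+2n-18$.
For $n\ge12$, this exceeds the maximum $n^2+2$ in
Theorem~\ref{t-cyclic}.
For $n=2k+1$, the doubled game has $2E(2,k)=n^2+2n-3$ equilibria.

For the upper bound, (\ref{global}) reads $n\le2\beta+\mu$.
Since $\binom{n+5}2\le2(n+1)(n+2)$ for $n\ge2$, Lemma~\ref{l-missing}
gives $\mu\le2(g(5,n)-V)$.
Hence $V-\beta\le g(5,n)-n/2$.
\end{proof}

\subsection{Discussion}
\label{s-discuss}

Three is the largest number of rows for which the Upper Bound Theorem
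can give the exact number of equilibria: $\delta(3,n)=0$ for $n\ge5$,
whereas Theorem~\ref{t-upper} gives $\delta(d,n)>0$ for all $d\ge4$ and
all~$n$.

Corollary~\ref{c-order} settles the order of the deficit, but not its
coefficient. Theorem~\ref{t-upper} yields
\[
\liminf_{n\to\infty}\,n\,\delta(d,n)\ge
\begin{cases}
2\ell\big/\binom d{\ell-1}&\hbox{if $d=2\ell$,}\\[.5ex]
\ell\big/\binom d{\ell-1}&\hbox{if $d=2\ell+1$.}
\end{cases}
\]
This matches (\ref{known}) for $d=4$ and even~$n$, but it decreases
exponentially in~$d$, while the coefficients of the constructions grow
quadratically.
The exponential factor enters in (\ref{global}), which allows a single
non-equilibrium vertex to be counted in all $\binom d{\ell-2}$ faces
$P_T$ that contain it.
In particular, our bounds do not decide Conjecture~2 of \citet{ITvS26},
which states that $M(2\ell,2k)=E(\ell,k)$ for all $\ell$ and~$k$.

For odd $d\ge5$, the best known coefficient is now $\binom\ell2$ for
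both parities of~$n$.
For even $d$ and odd $n$, we have not improved the coefficient
$\binom{\ell+1}2$ in (\ref{known}).
Lemma~\ref{l-three} does not help there, because a face of codimension
three then has only $O(n^{\ell-2})$ vertices.

\end{document}
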